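\documentclass[letterpaper,11pt]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\VM}{\texttt{VOUCHER}}

\title{The Price of Truthfulness in Sequential Blocked Matching}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In sequential blocked matching (SBM), agents rank $s$ reusable services, and every assignment takes a service out of use for a publicly known time. Without blocking, truthful policies attain the optimal order of distortion. We ask how much truthfulness can cost a planner who knows the matrix of blocking delays and may tailor the policy to it.

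The answer is a factor of $\Theta(\log s)$. For every delay matrix and every horizon, some truthful policy has distortion within $O(\log s)$ times that of the best ordinal policy. For some matrices a factor of $\Omega(\log s)$ is unavoidable, even if truthfulness is relaxed to a constant incentive ratio and agents may report cardinal rewards.

The upper bound comes from a characterisation. We identify a parameter of the instance that equals its optimal truthful distortion, up to a constant factor and an additive $O(\log s)$, and that can be computed to this accuracy in polynomial time. One policy, based on a market in vouchers, attains the bound on all instances.
\end{abstract}

\section{Introduction}

The operator of a computing cluster usually knows how long each user's job occupies each machine. What the operator does not know is how much the users value the machines. Bishop, Chan, Mandal and Tran-Thanh \cite{BCMT} introduced \emph{sequential blocked matching} (SBM) to model such situations. Each of $n$ agents ranks $s$ services, a planner chooses a matching in each of $T$ rounds, and assigning service $j$ to agent $i$ occupies it for $D_{i,j}$ rounds. A policy is judged by its \emph{distortion}, the worst-case ratio of optimal to achieved social welfare over unit-sum rewards.

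In ordinary one-sided matching, a truthful mechanism has the best order of distortion among all ordinal mechanisms \cite{FFZ}. Bishop et al.\ argue informally that blocking creates a conflict between the two goals, and they settle for approximate truthfulness. We determine the size of this conflict.

The choice of benchmark matters. A worst case over all delay matrices describes only the hardest ones, whereas a planner faces one matrix and knows it in advance. We therefore fix $D$ and $T$. Let $\rho(D,T)$ be the optimal distortion of ordinal policies when agents report sincerely, and let $\tau(D,T)$ be the optimal distortion of truthful ordinal policies. We call $\tau/\rho$ the \emph{price of truthfulness} of the instance. How large can it be, and which truthful policy should the planner use?

\begin{table}[t]
\centering
\caption{Bounds for every delay matrix and horizon, in terms of the parameter $\gamma$ of Definition~\ref{def:gamma}. The factor $\log s$ in the first row is necessary.\label{tab:results}}
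\begin{tabular}{c|cc}\hline
 & Distortion & Incentive Ratio\\ \hline
Any ordinal policy (\emph{lower bound}) & $\Omega(\gamma/\log s)$ & unrestricted\\
Any ordinal policy (\emph{lower bound}) & $\Omega(\zeta\gamma)$ & $\zeta\in(0,1]$\\
\VM{} (\emph{upper bound}) & $O(\gamma+\log s)$ & $1$\\ \hline
\end{tabular}
\end{table}

\subsection{Main Contributions}

All constants hidden in our asymptotic notation are absolute. Table~\ref{tab:results} collects the main bounds.

\textbf{Optimal Truthful Policies for Every Matrix.} We define a parameter $\gamma(D,T)$ and construct an exactly truthful policy, \VM{}, with distortion $O(\gamma+\log s)$. Conversely, every ordinal policy with incentive ratio $\zeta$ has distortion $\Omega(\zeta\gamma)$. Hence \VM{} has distortion $O(\tau+\log s)$ on every instance. It also follows that relaxing truthfulness to a constant incentive ratio never gains more than a constant factor and an additive logarithm.

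\textbf{A Tight Price of Truthfulness.} We prove that $\tau=O(\rho\log s)$ on every instance, and we construct instances with $n=s$ and $\tau=\Omega(\rho\log s)$. The multiplicative loss requires agents to differ in which services they occupy the longest. If one service is the slowest for everybody, then $\tau=O(\rho+\log s)$.

\subsection{Related Work}

\textbf{Ordinal Matching and Blocking.} The closest work is \cite{BCMT}, whose offline model we adopt. Its guarantees are uniform over delay matrices, and it proves no separation between truthful and unrestricted policies. We use none of its theorems; see the remark in Section~\ref{sec:lower}. For one round and $n=s$, Filos-Ratsikas, Frederiksen and Zhang \cite{FFZ} show that random serial dictatorship attains the optimal ordinal distortion $\Theta(\sqrt n)$. Caragiannis, Gkatzelis and Homrighausen \cite{CGH} compare a mechanism with the best one for each public vector of quotas. Our benchmark is in the same spirit, but their values are stochastic and there is no blocking. We know of no earlier guarantee for SBM relative to the best policy for the given matrix.

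\textbf{Truthfulness and Distortion.} In unit-sum voting with $m$ alternatives, the optimal ordinal distortion is $\Theta(\sqrt{m\log m})$ with truthfulness \cite{BDG} and $\Theta(\sqrt m)$ without it \cite{EKPS}. For metric matching, Charikar et al.\ \cite{CHHHR} prove a lower bound of $2^{\Omega(\sqrt{\log n})}$ for truthful mechanisms. Truthful generalised assignment without money is studied in \cite{DG,CGL}, where values are public and agents can only hide edges.

\textbf{Techniques.} Our policy draws on several known ideas: linear relaxations of blocking \cite{BSSS}, attenuation to exact marginals \cite{Alaei}, artificial currencies \cite{HZ}, prices computed from a sample of other agents \cite{GHKSW}, and least equilibrium prices for substitutes \cite{GS}. The exchangeability step in Lemma~\ref{lem:load} follows the analysis of random-order matching in \cite{KRTV}.

\section{Preliminaries}

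Let $N=\{1,\dots,n\}$ be the agents and $S=\{1,\dots,s\}$ the services, with $s\ge2$. In each round $t\le T$, an agent receives at most one service and a service goes to at most one agent. If $j$ is assigned to $i$ in round $t$, it cannot be assigned in rounds $t+1,\dots,t+D_{i,j}-1$. The positive integers $D_{i,j}$ and $T$ are public, and we call $(D,T)$ an \emph{instance}.

A \emph{reward matrix} $\mu$ is a nonnegative $n\times s$ matrix whose rows $\mu_i$ sum to one. Agent $i$ earns $\mu_{i,j}$ whenever she receives $j$. Social welfare is the total reward earned, and $\opt(\mu)$ is its maximum over feasible matching sequences. An ordering of $S$ is \emph{consistent} with a vector if the vector is nonincreasing along it. A \emph{policy} maps one reported ordering per agent to a distribution over feasible matching sequences.

\begin{defn}
The distortion of a policy on $(D,T)$ is the supremum, over reward matrices $\mu$ and reports consistent with $\mu$, of $\opt(\mu)$ divided by the expected social welfare. The policy has incentive ratio $\zeta\in(0,1]$ if, whatever the others report, a consistent report gives an agent at least $\zeta$ times the expected reward of any other report. It is truthful if this holds with $\zeta=1$.
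\end{defn}

Thus $\rho$ is the infimum of the distortion over all policies, and $\tau$ is the infimum over truthful ones. Both allow randomisation.

We work with assignment rates. Let $d_{i,j}$ be $\min\{D_{i,j},T\}$ rounded up to a power of two, and let $w_{i,j}=1/d_{i,j}$. Define
\[
\X=\Big\{x\in\mathbb R_{\ge0}^{n\times s}:\ \sum_j x_{i,j}\le1\ \ \forall i,\quad \sum_i d_{i,j}x_{i,j}\le1\ \ \forall j\Big\},
\qquad V(\nu)=\max_{x\in\X}\ip{\nu}{x}.
\]
On nonnegative matrices, $V$ is monotone, positively homogeneous, convex and subadditive. For nonnegative vectors $q$ and $p$, weak duality gives
\begin{equation}\label{eq:dual}
\nu_{i,j}\le q_i+p_jd_{i,j}\ \ \forall i,j\quad\Longrightarrow\quad V(\nu)\le\sum_iq_i+\sum_jp_j .
\end{equation}

\begin{lemma}\label{lem:rates}
If a feasible matching sequence assigns $j$ to $i$ exactly $C_{i,j}$ times, then $C/(4T)\in\X$. Conversely, for every $x\in\X$ there is a random feasible matching sequence with $\E C=Tx/8$. In particular, $TV(\mu)/8\le\opt(\mu)\le4TV(\mu)$.
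\end{lemma}

Consequently, a rule that chooses $x\in\X$ with $V(\mu)\le R\ip{\mu}{x}$ yields a policy with distortion at most $32R$. The marginals are exact, so incentives are preserved.

Some welfare is available without asking the agents anything. We call $F=\min_\mu V(\mu)$, with the minimum over reward matrices, the \emph{floor}. Note that $0<F\le1$. Let $\chi\le s$ be the least number of columns of $D$ such that every column is entrywise at most one of them.

\begin{lemma}\label{lem:floor}
There is $x^0\in\X$ with $\ip{\mu}{x^0}=F$ for every reward matrix $\mu$. There are also vectors $q,\lambda\ge0$, where $\lambda$ has at most $\chi$ nonzero entries, and a reward matrix $\phi$ such that
\[
\sum_iq_i+\sum_j\lambda_j=F\qquad\text{and}\qquad\phi_{i,j}\le q_i+\lambda_jd_{i,j}\quad\forall i,j .
\]
In particular, $V(\phi)=F$.
\end{lemma}

Our parameter compares a planner who sees random rewards with one who sees only their means and is credited with the floor.

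\begin{defn}\label{def:gamma}
An \emph{aligned prior} is a finitely supported random nonnegative $n\times s$ matrix $\nu$ with independent rows, each summing to at most one, such that for each $i$ a single ordering is consistent with all realisations of $\nu_i$. We set
\[
\gamma(D,T)=\sup_{\nu\text{ aligned}}\ \frac{\E V(\nu)}{F+V(\E\nu)} .
\]
\end{defn}

We write $e_j$ for the $j$th unit vector, and $v(R)=\sum_{j\in R}v_j$ for a vector $v$ and a set $R\subseteq S$. Logarithms are to base two, except for $\ln$. Omitted proofs are in the appendix.

\section{Distortion for a Fixed Delay Matrix}

We first bound the distortion from below in terms of $\gamma$, with and without incentive constraints. We then present \VM{}.

\subsection{Lower Bounds for Truthful and Unrestricted Policies}\label{sec:lower}

The rows of an aligned prior may sum to less than one. To obtain a lower bound, we must place the missing reward where it generates little welfare. The matrix $\phi$ is such a place, but using it may change an agent's ordering and so reveal her realisation. Incentive constraints prevent the planner from profiting from this information.

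\begin{thm}\label{thm:lb-truthful}
On every instance, a policy with incentive ratio $\zeta$ has distortion at least $\zeta\gamma/192$.
\end{thm}

Against an unrestricted planner, the ordering must not change at all. We arrange this by putting an agent's missing reward on a single service, or by spreading it evenly over all services. Rounding $\phi$ to this form costs a logarithmic factor.

\begin{thm}\label{thm:lb-ordinal}
On every instance, $\rho\ge\gamma/\big(320(1+\ln 4\chi)\big)$.
\end{thm}

\noindent\textbf{Remark.} Theorem~4 of \cite{BCMT} states an $O(\sqrt s)$ distortion bound for all delay matrices. It does not hold in this generality. Take $T\ge n=s$, and give service $1$ delay $1$ and every other service delay $T$. Then $\chi=1$ and $F\le1/n$. If each $\nu_i$ equals $e_1$ with probability $1/n$ and is zero otherwise, then $\E V(\nu)\ge1-1/e$ and $V(\E\nu)=1/n$. Theorem~\ref{thm:lb-ordinal} gives $\rho=\Omega(s)$. The argument in \cite{BCMT} applies a bound for normalised rewards to the values $\mu_{i,j}/D_{i,j}$, which are no longer normalised.

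\subsection{Constructing Truthful Policies}

Suppose that the whole capacity of service $j$ has a notional price $p_j$. One unit of rate then costs agent $i$ the amount $p_jd_{i,j}$. Giving her a budget does not produce a truthful ordinal policy, because her best purchase depends on ratios of rewards to costs, which an ordering does not reveal.

We give her \emph{vouchers} instead. A voucher buys a fixed total rate from services whose cost is below a threshold, subject to a cap on each service. Its best use is to go down her ordering. One voucher for each threshold $2^{-\ell}$ is enough, since at most $2^\ell$ services can have reward $2^{-\ell}$ or more.

Two difficulties remain. The voucher sizes must suit the delay matrix, and an agent must not be able to influence the prices she faces. The policy has one stage for each.

\subsection{A Voucher Market for the Offline SBM Setting}\label{sec:alg}

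\textbf{Stage 1: issuing vouchers.} This stage does not use the reports. It has an integer parameter $k$, which can be thought of as the number of shares in each service. Let $\varepsilon$ be the largest power of two that is at most $F/s$.

Each agent $i$ has initially empty \emph{bins} $B_{i,\ell}\subseteq S$ for $\ell=0,1,2,\dots$. A bin is \emph{full} if $|B_{i,\ell}|=2^\ell$ or $w_i(B_{i,\ell})\ge1$. Agent $i$ is \emph{open} for $j$ at price $P$ if $Pd_{i,j}=2^{-\ell}$ for some $\ell\ge0$ and $B_{i,\ell}$ is not full. Start with $b_j=0$ for all $j$, and run the following phase for $P=1,\frac12,\frac14,\dots,\varepsilon$.
\begin{enumerate}
\item While some $j$ with $b_j=0$ has at least $k$ open agents at price $P$, set $b_j=P$ and put $j$ in the corresponding bins of exactly $k$ of them.
\item For each $j$ that still has $b_j=0$, record the set $O_j(P)$ of agents open for it at price $P$.
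\end{enumerate}
Set $O_j(P)=\emptyset$ for $P>1$. Every set $O_j(P)$ has fewer than $k$ members. At the end, agent $i$ receives for each $\ell$ a voucher of size $u_{i,\ell}=w_i(B_{i,\ell})$. Only finitely many sizes are nonzero.

Let $K=\lceil\log s\rceil$ and $W=\sum_jb_j$. We use the least $k\ge K+1$ whose run satisfies $W\le kF$. Such a $k$ exists, as $k>n$ gives $W=0$.

\medskip\noindent
\textbf{Stage 2: redeeming vouchers.} Prices are vectors $p$ with $p_j\ge\underline p_j:=\max\{2b_j,\varepsilon\}$. Voucher $\ell$ of agent $i$ may buy at most
\[
c_{i,j,\ell}(p_j)=w_{i,j}\cdot\min\big\{1,\ \big(1-\ell-\log(p_jd_{i,j})\big)^+\big\}
\]
of service $j$. This cap is $w_{i,j}$ when $p_jd_{i,j}\le2^{-\ell}$ and zero when $p_jd_{i,j}\ge2^{1-\ell}$. Following her report $\succ_i$, the voucher buys
\begin{equation}\label{eq:demand}
z_{i,j,\ell}(p)=\min\Big\{c_{i,j,\ell}(p_j),\ \Big(u_{i,\ell}-\sum_{j'\succ_ij}c_{i,j',\ell}(p_{j'})\Big)^+\Big\}.
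\end{equation}
Her \emph{load} on $j$ is $y_{i,j}(p)=d_{i,j}\sum_\ell z_{i,j,\ell}(p)$. For $A\subseteq N$, let $p^A$ be the coordinatewise least price vector with $\sum_{i\in A}y_{i,j}(p)\le k$ for all $j$. Lemma~\ref{lem:prices} shows that it exists.

An agent also receives a free share of every service for which she was left open at the current price. Formally, let $\hat p_j$ be $p_j$ rounded up to a power of two, and let $o_{i,j}(p)$ be the indicator of $i\in O_j(\hat p_j)$. Her \emph{bundle} $h_i(p)$ is obtained by taking the amounts $w_{i,j}\big(y_{i,j}(p)+o_{i,j}(p)\big)$ in the order $\succ_i$ and stopping, possibly partway through a service, when the total reaches one.

For each agent $i$, draw $t$ uniformly from $\{\lfloor n/2\rfloor+1,\dots,n\}$, and then a uniform subset $A$ of $N\setminus\{i\}$ of size $t-1$. Let $\bar h_i=\E\,h_i(p^A)$. The policy \VM{} applies Lemma~\ref{lem:rates} to
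\begin{equation}\label{eq:output}
x=\frac{\bar h}{30k}+\frac{x^0}{3}.
\end{equation}

Prices that ignore an agent may be too low to contain her demand. The caps are chosen so that her excess load is bounded by the increase in log-price that including her would cause. These increases telescope along a random order of the agents, which is why $x$ is feasible.

\begin{thm}\label{thm:voucher}
On every instance, \VM{} is a truthful policy with distortion at most $960k$, where $k\le\max\{K+1,\,110\gamma+1\}$.
\end{thm}

Theorems~\ref{thm:lb-truthful} and~\ref{thm:voucher} give the characterisation
\[
k=\Theta(\gamma+\log s)=\Theta(\tau+\log s).
\]
The floor is the value of a linear program (see the proof of Lemma~\ref{lem:floor}) and is at least $1/\max\{s,2T\}$. Hence Stage~1 has $O(\log sT)$ phases, and $k$ can be computed in polynomial time. We make no such claim for Stage~2, which averages over exponentially many sets.

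\section{The Price of Truthfulness}\label{sec:price}

We can now compare truthful policies with unrestricted ones.

\begin{thm}\label{thm:price-upper}
On every instance, $\tau=O(\rho\log(2\chi)+\log s)$. In particular, $\tau=O(\rho\log s)$.
\end{thm}
\begin{proof}
Combine Theorems~\ref{thm:lb-ordinal} and~\ref{thm:voucher}, and use $\chi\le s$ and $\rho\ge1$.
\end{proof}

We have $\chi=1$ if delays depend only on the agent, only on the service, or on a product of two such terms. In these cases $\tau=O(\rho+\log s)$. In general, the logarithmic factor is needed.

\begin{thm}\label{thm:price-lower}
For infinitely many $s$, there is a delay matrix with $n=s$ and entries at most $s^2$ such that, for every $T\ge s^2$, every policy with incentive ratio $\zeta$ has distortion $\Omega(\zeta\rho\log s)$. This holds even for policies that ask each agent to report her reward vector.
\end{thm}

The construction places a group of agents at each internal node of a binary tree. Every group has its own fast service, and is slow on the services at the leaves below its node. When agents spread their rewards evenly over their leaves, all levels of the tree compete for the same capacity, and the leaves yield no more than a single level would. An agent who ranks her fast service highly cannot be spread in this way. So on profiles where the fast services may be valuable, the guaranteed welfare is larger by a factor of the order of the depth. An unrestricted planner can exploit this. A truthful planner cannot, since an agent with a tiny reward for her fast service would also rank it first if that were how to obtain it.

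\section{Conclusions and Future Work}

We showed that the worst-case price of truthfulness in offline SBM is $\Theta(\log s)$, and gave one truthful policy whose distortion is $O(\tau+\log s)$ on every instance.

Three questions remain. We do not know whether the additive $\log s$ can be removed, so that $\tau=\Theta(\gamma)$ always. It would be useful to implement the market in polynomial time while keeping exact truthfulness. Finally, \VM{} is truthful in expectation, and the price may be higher for policies that must be truthful for every outcome of their randomness.

\appendix
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:rates}}
\begin{proof}
An assignment of $j$ to $i$ in round $t$ occupies $\min\{D_{i,j},T\}$ consecutive rounds starting at $t$. For fixed $j$ these intervals are disjoint and lie in $\{1,\dots,2T\}$. Thus $\sum_id_{i,j}C_{i,j}\le4T$. Also $\sum_jC_{i,j}\le T$, which proves the first claim.

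Given $x\in\X$, propose each triple $(i,j,t)$ independently with probability $x_{i,j}/4$. Call $(i,j,t)$ \emph{obstructed} if a different proposed triple has the form $(i,j',t)$, or the form $(i',j,t')$ with $t-D_{i',j}<t'\le t$. For each $i'$ there are at most $d_{i',j}$ such rounds $t'\ge1$. By the constraints of $\X$ and the union bound, the triple is unobstructed with some probability $\alpha_{i,j,t}\ge1/2$. This event is independent of its own proposal. Keep each proposed, unobstructed triple with probability $1/(2\alpha_{i,j,t})$. The kept triples form a feasible matching sequence, and $(i,j,t)$ is kept with probability exactly $x_{i,j}/8$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:floor}}
\begin{proof}
The dual linear programs
\begin{gather*}
\max\Big\{\sum_ia_i:\ a\ge0,\quad sa_i\le1\ \ \forall i,\quad\sum_id_{i,j}a_i\le1\ \ \forall j\Big\},\\
\min\Big\{\sum_iq_i+\sum_j\lambda_j:\ q,\lambda\ge0,\quad sq_i+\sum_j\lambda_jd_{i,j}\ge1\ \ \forall i\Big\}
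\end{gather*}
have a common value $F'$. For optimal $a$, the matrix $x^0_{i,j}=a_i$ lies in $\X$ and has $\ip{\mu}{x^0}=F'$ for every reward matrix. So $F\ge F'$.

In an optimal dual solution, moving $\lambda_j$ to a column that dominates column $j$ preserves feasibility and cost. We may thus assume that $\lambda$ has at most $\chi$ nonzero entries. Each row of $(q_i+\lambda_jd_{i,j})_{i,j}$ sums to at least one. Normalising the rows gives $\phi$, and \eqref{eq:dual} gives $F\le V(\phi)\le F'$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb-truthful}}
\begin{proof}
Let $\nu$ be an aligned prior with orderings $\succ_i$, and put $\bar\nu=\E\nu$. Draw $\nu$, and independently make each agent \emph{active} with probability $\nu_i(S)/2$. Let $\nu'_i=\nu_i/\nu_i(S)$ for active agents and $\nu'_i=0$ for the others. Then $\E[\nu'\mid\nu]=\nu/2$.

An active agent has rewards $\mu_i=\nu'_i$ and reports $\succ_i$. An inactive agent has rewards
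\[
\mu_i=\psi_i:=\frac{\phi_i+\bar\nu_i}{1+\bar\nu_i(S)}
\]
and reports a fixed ordering consistent with $\psi_i$. Note that $\E\nu'=\bar\nu/2\le\psi\le\phi+\bar\nu$. Since $\mu\ge\nu'$, Lemma~\ref{lem:rates} and Jensen's inequality give $\E\opt(\mu)\ge T\,\E V(\nu)/16$.

Let $X_i^1$ and $X_i^0$ be the expected vectors of assignment counts of agent $i$ when she is active and inactive. The other reports have the same distribution in both cases. An inactive agent could report $\succ_i$, so $\ip{\psi_i}{X_i^0}\ge\zeta\ip{\psi_i}{X_i^1}$.

Let $I$ be the expected welfare of the inactive agents. Each agent is inactive with probability at least $1/2$. Hence, by Lemma~\ref{lem:rates},
\[
\frac12\sum_i\ip{\psi_i}{X_i^0}\le I\le4TV(\psi)\le4T\big(F+V(\bar\nu)\big).
\]
All active realisations of an agent make the same report. The expected welfare of the active agents is therefore
\[
\sum_i\ip{\E\nu'_i}{X_i^1}\le\sum_i\ip{\psi_i}{X_i^1}\le2I/\zeta .
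\]
The total expected welfare is at most $12T(F+V(\bar\nu))/\zeta$. The distortion is at least $\E\opt(\mu)$ divided by this quantity. Taking the supremum over $\nu$ proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lb-ordinal}}
\begin{proof}
\textbf{Rounding the floor.} Take $q,\lambda,\phi$ from Lemma~\ref{lem:floor}. Let $U_j$ be independent and uniform on $(0,1)$, and put $M_j=\min\{1/U_j,4\chi\}$. Then $M_j\ge1$ and $\E M_j=1+\ln4\chi>2$. Define a random reward matrix $\eta$ as follows.
\begin{itemize}
\item If $sq_i\ge1/2$, let $\eta_i$ be uniform on $S$.
\item Otherwise, if $M_j\lambda_jd_{i,j}\ge1$ for some $j$, let $\eta_i=e_j$ for the first such $j$.
\item Otherwise, let $\eta_i=\phi_i$.
\end{itemize}
In all cases $\eta_{i,j}\le2q_i+M_j\lambda_jd_{i,j}$. By \eqref{eq:dual}, $\E V(\eta)\le(1+\ln4\chi)F$.

Let $Q$ be the set of agents in the first two cases. If $sq_i<1/2$, then $\sum_j\lambda_jd_{i,j}>1/2$, because $\phi_i$ sums to one. At most $\chi$ terms are nonzero, so those of size at least $1/(4\chi)$ sum to at least $1/4$. Each of these satisfies $M_j\lambda_jd_{i,j}\ge1$ independently with probability $\min\{1,\lambda_jd_{i,j}\}$. Hence $\Pr[i\in Q]\ge1-e^{-1/4}>1/5$ for every $i$.

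\textbf{Hiding the prior.} Draw an aligned prior $\nu$ independently of $(U_j)_j$. Put
\[
\mu_i=\nu_i/2+\big(1-\nu_i(S)/2\big)\eta_i\quad(i\in Q),\qquad\mu_i=\eta_i\quad(i\notin Q).
\]
Given $(U_j)_j$, one ordering is consistent with all realisations of $\mu_i$. In the first case it is the ordering of the prior. In the second it is that ordering with $j$ moved to the top, since $\mu_{i,j}\ge1/2$. In the third, $\mu_i$ is fixed. Let the agents report these orderings.

Given $(U_j)_j$, the output of any policy is then independent of $\nu$. As $\mu\le\eta+\nu$, its expected welfare is at most
\[
4T\,\E V(\eta+\E\nu)\le4T(1+\ln4\chi)\big(F+V(\E\nu)\big).
\]
On the other hand, $\E[\mu\mid\nu]\ge\nu/10$. Lemma~\ref{lem:rates} and Jensen's inequality give $\E\opt(\mu)\ge T\,\E V(\nu)/80$. Dividing proves the theorem.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:voucher}}

We first record two properties of Stage~1. If $j\in B_{i,\ell}$, then $b_j=2^{-\ell}w_{i,j}$. Every service with $b_j>0$ lies in exactly $k$ bins, of distinct agents. Since full bins receive nothing further and $w_{i,j}\le1$,
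\begin{equation}\label{eq:budget}
u_{i,\ell}\le2,\qquad b(B_{i,\ell})=2^{-\ell}u_{i,\ell},\qquad\sum_{i,\ell}2^{-\ell}u_{i,\ell}=kW .
\end{equation}
Next, for any phase $P$ and any $\ell\ge0$,
\begin{equation}\label{eq:full}
P>b_j,\quad Pd_{i,j}=2^{-\ell},\quad i\notin O_j(P)\qquad\Longrightarrow\qquad u_{i,\ell}\ge\min\{1,2^\ell w_{i,j}\}.
\end{equation}
Indeed, $B_{i,\ell}$ is full at the end of phase $P$, and each service $j'$ then in it has $w_{i,j'}=2^\ell b_{j'}\ge2^\ell P=w_{i,j}$.

\begin{lemma}\label{lem:certificate}
If Stage~1 with a parameter $k\ge K+1$ ends with $W>kF$, then $\gamma\ge k/110$.
\end{lemma}
\begin{proof}
List the services in the bins of agent $i$ by increasing bin index. Let $J_i$ be the shortest prefix with $w_i(J_i)\ge1$, or the whole list if there is none. Then $w_i(J_i)\le2$. Suppose that $J_i$ is a proper prefix ending in bin $\ell^*$. Then $b(J_i)\ge2^{-\ell^*}$, while by \eqref{eq:budget} the omitted services have total price at most $\sum_{\ell\ge\ell^*}2^{1-\ell}=4\cdot2^{-\ell^*}$. It follows that $\sum_ib(J_i)\ge kW/5$.

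For $j\in J_i$, let $\ell_{i,j}$ be the index of its bin, so that $b_jd_{i,j}=2^{-\ell_{i,j}}$. Define $K+1$ vectors supported on $J_i$ by
\[
\nu^\ell_{i,j}=2^{-\ell-1}\,\mathbf 1[\ell_{i,j}\le\ell]\quad(0\le\ell<K),\qquad
\nu^K_{i,j}=\tfrac12\min\{2^{-K},2^{-\ell_{i,j}}\}.
\]
Each sums to at most one, because bins $0,\dots,\ell$ hold fewer than $2^{\ell+1}$ services and $s\le2^K$. All are consistent with the ordering that lists $J_i$ first, by bin index. Independently for each agent, choose each index $\ell\in\{0,\dots,K\}$ with probability $1/k$ and set $\nu_i=\nu_i^\ell$. With the remaining probability set $\nu_i=0$. This is an aligned prior. Summing a geometric series gives $\E\nu_{i,j}\le b_jd_{i,j}/k$, so $V(\E\nu)\le W/k$ by \eqref{eq:dual}.

Say that $i$ \emph{claims} $j\in J_i$ if her chosen index is $\min\{\ell_{i,j},K\}$. In that event $\nu_{i,j}=b_jd_{i,j}/2$. Set $x_{i,j}=w_{i,j}/2$ if $i$ is the only claimant of $j$, and $x_{i,j}=0$ otherwise. Since $w_i(J_i)\le2$, we have $x\in\X$. A service lies in at most $k$ sets $J_i$. So $i$ is the only claimant of $j\in J_i$ with probability at least $\frac1k(1-\frac1k)^{k-1}\ge\frac1{ek}$. Therefore
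\[
\E V(\nu)\ge\frac1{4ek}\sum_ib(J_i)\ge\frac W{55}.
\]
As $F+V(\E\nu)\le2W/k$, the lemma follows.
\end{proof}

From now on $k$ is the parameter chosen by the policy, so $W\le kF$.

\begin{lemma}\label{lem:prices}
For all reports, the vectors $p^A$ exist, $p^A\le p^{A'}$ whenever $A\subseteq A'$, and $\sum_jp_j^A\le5kF$.
\end{lemma}
\begin{proof}
By \eqref{eq:demand}, $y_{i,j}(p)$ is continuous, and it is nondecreasing in $p_{j'}$ for each $j'\ne j$. Call $p\ge\underline p$ \emph{safe} for $A$ if $\sum_{i\in A}y_{i,j}(p)\le k$ for all $j$. The safe vectors form a closed set, which contains $(2,\dots,2)$.

The coordinatewise minimum of two safe vectors is safe. Indeed, it agrees with one of them in coordinate $j$ and is no larger elsewhere, so its load on $j$ is at most $k$. A safe vector of minimum sum is therefore the least safe vector. Monotonicity in $A$ holds because a vector safe for $A'$ is safe for $A$.

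If $p^A_j>\underline p_j$, the load of $A$ on $j$ is exactly $k$. Otherwise we could lower $p^A_j$ slightly, which raises no other load. A voucher buys $j$ only when $p_jd_{i,j}\le2^{1-\ell}$, and it buys at most $u_{i,\ell}$ in total. Thus \eqref{eq:budget} gives $\sum_{i,j}p_jy_{i,j}(p)\le2kW$ for every $p$. So the prices with $p_j^A>\underline p_j$ sum to at most $2W$. The others sum to at most $2W+s\varepsilon$. The total is at most $4W+F\le5kF$.
\end{proof}

\begin{lemma}\label{lem:load}
For all reports, $\bar h/(20k)\in\X$.
\end{lemma}
\begin{proof}
Each row of $\bar h$ sums to at most one. Fix a service $j$ and put $Y_i(p)=y_{i,j}(p)+o_{i,j}(p)$. Then $d_{i,j}h_{i,j}(p)\le Y_i(p)$, and $\sum_{i\in A}Y_i(p^A)\le2k$ for every $A$.

We claim that, for $p\le p'$,
\begin{equation}\label{eq:lipschitz}
Y_i(p)\le Y_i(p')+\log(p'_j/p_j)+\log(\hat p'_j/\hat p_j).
\end{equation}
Raising prices other than $p_j$ does not decrease $y_{i,j}$. Raising $p_j$ decreases each $z_{i,j,\ell}$ by at most the decrease in its cap. As a function of $\log p_j$, the quantity $d_{i,j}c_{i,j,\ell}$ has slope $-1$ on a unit interval and is constant on either side of it. These intervals have disjoint interiors for different $\ell$. So $y_{i,j}$ falls by at most $\log(p'_j/p_j)$. Finally, $o_{i,j}$ can change only if $\hat p'_j\ge2\hat p_j$. This proves \eqref{eq:lipschitz}.

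Let $i_1,\dots,i_n$ be a uniformly random order of the agents, and let $A_t=\{i_1,\dots,i_t\}$. Given $i_t$, the set $A_{t-1}$ is a uniform subset of the other agents of size $t-1$. Hence
\[
\sum_id_{i,j}\bar h_{i,j}\le\frac n{\lceil n/2\rceil}\sum_{t>n/2}\E\,Y_{i_t}(p^{A_{t-1}}).
\]
Apply \eqref{eq:lipschitz} to $p^{A_{t-1}}\le p^{A_t}$. Given $A_t$, the agent $i_t$ is uniform in it, so $\E\,Y_{i_t}(p^{A_t})\le2k/t$. These terms sum to at most $2k$ over $n/2<t\le n$.

The logarithms telescope. All prices lie in $[\varepsilon,5kF]$ and $\varepsilon>F/(2s)$, so the logarithms sum to at most $2\log(20ks)$. This is at most $8k$, because $k\ge2$ and $\log s\le k-1$. Altogether, $\sum_id_{i,j}\bar h_{i,j}\le2(2k+8k)=20k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:voucher}]
If $k>K+1$, Lemma~\ref{lem:certificate} applies to the run with parameter $k-1$. This gives the bound on $k$. By Lemma~\ref{lem:load}, the matrix in \eqref{eq:output} is a convex combination of two points of $\X$, so the policy is well defined.

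\textbf{Truthfulness.} Fix an agent $i$ and prices $p$. For $R\subseteq S$ define
\[
f(R)=\min\Big\{1,\ \sum_{j\in R}w_{i,j}o_{i,j}(p)+\sum_\ell\min\Big\{u_{i,\ell},\sum_{j\in R}c_{i,j,\ell}(p_j)\Big\}\Big\}.
\]
This function does not depend on her report. Under any report, her bundle puts at most $f(R)$ on $R$, with equality if $R$ is a prefix of the report. The vector $\mu_i$ is a nonnegative combination of the indicators of the prefixes of any consistent ordering. So a consistent report maximises $\ip{\mu_i}{h_i(p)}$. The prices $p^A$ with $i\notin A$ do not depend on her report, and neither does $x^0$. Her expected reward is exactly $T\ip{\mu_i}{x_i}/8$, so the policy is truthful.

\textbf{Welfare.} Let the reports be consistent with $\mu$, and let $x^*\in\X$ attain $V(\mu)$. Note that $x^*_{i,j}\le w_{i,j}$. Put $G_i=\{j:\mu_{i,j}\ge2p^N_jd_{i,j}\}$. The pairs with $j\notin G_i$ contribute at most $2\sum_jp_j^N\le10kF$ to $\ip{\mu}{x^*}$.

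Fix $i$ and $p=p^A$. We show that
\begin{equation}\label{eq:cover}
f(R)\ge x_i^*(R\cap G_i)\qquad\text{for all }R\subseteq S.
\end{equation}
For $j\in R\cap G_i$ we have $\hat p_jd_{i,j}\le2p_j^Nd_{i,j}\le\mu_{i,j}\le1$. Hence $\hat p_jd_{i,j}=2^{-\ell}$ for some $\ell\ge0$, and $\hat p_j$ is a phase of Stage~1 with $\hat p_j>b_j$. If $o_{i,j}(p)=1$, then $j$ contributes $w_{i,j}\ge x^*_{i,j}$ to the first sum in $f(R)$.

Partition the remaining services of $R\cap G_i$ into sets $H_\ell$ according to $\ell$. Every $j\in H_\ell$ has $\mu_{i,j}\ge2^{-\ell}$, so $|H_\ell|\le2^\ell$. It also has $c_{i,j,\ell}(p_j)=w_{i,j}$. If $H_\ell$ is nonempty, apply \eqref{eq:full} to its member with the largest $w_{i,j}$. This gives $u_{i,\ell}\ge\min\{1,w_i(H_\ell)\}$. Voucher $\ell$ therefore contributes at least $\min\{1,w_i(H_\ell)\}\ge x_i^*(H_\ell)$ to the second sum. Since $x_i^*(S)\le1$, this proves \eqref{eq:cover}.

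Applying \eqref{eq:cover} to the prefixes of her report gives $\ip{\mu_i}{h_i(p^A)}\ge\sum_{j\in G_i}\mu_{i,j}x^*_{i,j}$ for every $A$. Averaging over $A$ and summing over agents,
\[
V(\mu)\le\ip{\mu}{\bar h}+10kF=30k\ip{\mu}{x}.
\]
By Lemma~\ref{lem:rates}, the distortion is at most $960k$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:price-lower}}
\begin{proof}
\textbf{The instance.} Let $L\ge32$ be a power of two, and put $m=4^L$ and $\kappa=m/L$. Take a complete binary tree with $2^L$ leaves. For an internal node $v$ of depth $g\in\{0,\dots,L-1\}$, let $a_v=2^{-g}$ and let $S_v$ be the set of leaves below $v$. Then $|S_v|=2^La_v$ and $\sum_va_v=L$.

Each internal node has a group of $m$ agents, so $n=m(2^L-1)$. The services are the leaves, one \emph{target} $t_v$ for each internal node, and enough further services to make $s=n$. Thus $8^L/2\le s<8^L$. For an agent $i$ in group $v$, define
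\[
\omega_{i,j}=\begin{cases}a_v&j\in S_v,\\ \kappa a_v&j=t_v,\\ L&\text{otherwise,}\end{cases}
\qquad\qquad D_{i,j}=\frac{\Lambda}{\omega_{i,j}},\quad\text{where }\Lambda=\kappa8^L .
\]
Every delay is a power of two between $s$ and $64^L/L\le s^2$. For $T\ge s^2$ we therefore have $d=D$, and the row constraints of $\X$ are redundant. Hence
\begin{equation}\label{eq:additive}
\Lambda V(\nu)=\sum_j\max_i\omega_{i,j}\nu_{i,j}.
\end{equation}
An agent at the root has $\omega_{i,j}\ge1$ for all $j$, so $\Lambda F\ge1$. If every agent in group $v$ is uniform on $S_v$, each leaf contributes $2^{-L}$ to \eqref{eq:additive} and the other services contribute nothing. So $\Lambda F=1$.

\textbf{The lower bound under incentive constraints.} For $i$ in group $v$, independently let $\nu_i=e_{t_v}$ with probability $1/m$, and $\nu_i=0$ otherwise. By \eqref{eq:additive},
\[
\Lambda\,\E V(\nu)\ge(1-1/e)\kappa L=(1-1/e)m,\qquad\Lambda V(\E\nu)=\kappa L/m=1 .
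\]
Thus $\gamma\ge m/4$. By Theorem~\ref{thm:lb-truthful}, incentive ratio $\zeta$ forces distortion at least $\zeta\kappa L/768$. The proof of that theorem uses ordinality only to ensure that all active realisations of an agent make the same report. Here she has just one active realisation, so the bound also holds when agents report reward vectors.

Since $L=\Theta(\log s)$, it remains to show that $\rho=O(\kappa)$. Fix a report profile. Let $r_v$ be the best position of $t_v$ in an ordering from group $v$, attained by agent $i(v)$. Put
\[
Z=\sum_v\frac{a_v}{r_v}\le L .
\]
For a reward matrix $\mu$ consistent with the profile, write $\beta_j=\max_i\omega_{i,j}\mu_{i,j}$, so that $\Lambda V(\mu)=\sum_j\beta_j$.

\textbf{The welfare guaranteed by the profile.} We claim that $\sum_j\beta_j\ge Z/16$. This is clear if $\sum_j\beta_j\ge L/4$. Otherwise, each agent $i(v)$ has total reward at most $1/4$ outside $S_v\cup\{t_v\}$. There are two cases for each node $v$.

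If $\mu_{i(v),t_v}\ge2^{-L-3}$, then $\beta_{t_v}\ge\kappa2^{-L-3}a_v\ge a_v/r_v$.

If not, then $t_v$ and the leaves of $S_v$ that $i(v)$ ranks below it have total reward at most $(2^L+1)2^{-L-3}\le1/4$. So the leaves of $S_v$ ranked above $t_v$, of which there are fewer than $r_v$, have total reward at least $1/2$. By the Cauchy--Schwarz inequality,
\[
\frac{a_v}{r_v}\le4\sum_{j\in S_v}a_v\mu_{i(v),j}^2\le4\sum_{j\in S_v}\min\Big\{a_v,\frac{\beta_j^2}{a_v}\Big\}.
\]
For a fixed leaf $j$, the values $a_v$ of its ancestors are distinct powers of two. The minima with $a_v\le\beta_j$ sum to at most $2\beta_j$, and so do those with $a_v>\beta_j$. Summing over the nodes of both cases gives $Z\le16\sum_j\beta_j$, as claimed.

The reward matrices consistent with the profile form a polytope, on which $\Lambda V(\mu)\ge\max\{1,Z/16\}$. By the minimax theorem there is $x'\in\X$, depending only on the profile, such that
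\begin{equation}\label{eq:guarantee}
17\Lambda\ip{\mu}{x'}\ge1+Z\qquad\text{for every consistent }\mu .
\end{equation}

\textbf{An unrestricted policy.} For each service $j$, select the $\kappa$ agents who place it earliest in their orderings, breaking ties by index. Set $x''_{i,j}=w_{i,j}/\kappa$ for these agents and $x''_{i,j}=0$ for the others. Then $x''\in\X$. Let $R_j$ be the latest position of $j$ among the selected agents. The reciprocals of the positions in one ordering sum to at most $1+\ln s\le3L$. Hence $\sum_j\kappa/R_j\le3Ln$, and
\[
\sum_j\frac L{R_j}\le\frac{3L^2n}{\kappa}\le3L^32^L\le\kappa,
\]
where the last step uses $3L^4\le2^L$.

A service in position $r$ has reward at most $1/r$. Consider an agent attaining $\beta_j$. If she is selected for $j$, then $\beta_j\le\kappa\Lambda\sum_i\mu_{i,j}x''_{i,j}$. If $j$ is the target $t_v$ of her own group, then $\beta_j\le\kappa a_v/r_v$. In every other case $\beta_j\le L/R_j$. Summing over $j$ and using \eqref{eq:guarantee},
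\[
\Lambda V(\mu)\le\kappa\Lambda\ip{\mu}{x''}+\kappa Z+\kappa\le\kappa\Lambda\ip{\mu}{x''+17x'} .
\]
Applying Lemma~\ref{lem:rates} to $(x''+17x')/18$ gives an ordinal policy with distortion at most $576\kappa$. Hence $\rho\le576\kappa$, which completes the proof.
\end{proof}

\end{document}
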